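# Adam Precesses at the Edge of Stability: Toda Dynamics, Hermite Spectrum, and Stabilization by Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch Adam is pushed toward its stability threshold from both sides. Where it settles when several coupled directions reach that threshold has been unknown. We determine the limit on overparameterized Gaussian least squares of rank $n\ge2$, with momentum and without noise, for $\beta_2$ close to one. In Lanczos coordinates Adam is a weakly perturbed Toda chain under gravity. The rest state of the chain is an orbit on which the gradient reverses at every step and also rotates slowly. On this orbit the preconditioned Hessian has eigenvalues at rescaled Hermite zeros around $2$. The sharpness is $2+\Theta(\sqrt{1-\beta_2})$, while the active curvature is $2-O(1-\beta_2)$.

We prove geometric convergence to this orbit from generic states in a band around the edge whose width does not depend on $\beta_2$. Without momentum this holds at every rank. With momentum it holds above a rank of order $(1-\beta_1)^{-2}$, and the orbit is unstable below about half that rank. Finally, on every convex quadratic whose Max-Cut relaxation is not tight, a sharpness near $2$ forces a departure from period two of order at least $1-\beta_2$.

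## 1 Introduction

Gradient descent on neural networks usually trains at the *edge of stability* (EoS), with its curvature close to the largest value that the step size tolerates (Cohen et al., 2021). Adam (Kingma and Ba, 2015) behaves similarly once curvature is measured after preconditioning (Cohen et al., 2022).

Fong and Yang (2026) traced this behavior to negative feedback through the second moment. They introduced the *active curvature*, which is the preconditioned curvature seen by the gradient. On rank-one and diagonal quadratics, and on general objectives without momentum, they gave conditions under which it must return toward its threshold $2$. Their experiments show more. The active curvature settles near $2$, the sharpness can stay above it, and consecutive gradients are nearly opposite.

Their model for this state is a two-cycle in one direction. That cycle is unstable at $\beta_1=0.9$ (Kyo, 2026). Moreover, networks have many directions at the edge, and the interaction of these directions is usually averaged out because it is hard to analyze (Cohen et al., 2025). We therefore ask: *when many directions are at the edge, what does Adam converge to?*

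We answer this for wide Gaussian least squares, a rank-$n$ version of the rank-one model. Fong and Yang describe reversal through the mean and variance of the gradient's spectral measure. We keep all the Lanczos coefficients of such a measure and find that they obey the equations of the Toda lattice.

We make three contributions.

- **A convergence theorem at the edge.** Adam converges to an explicit *precessing* orbit, on which the gradient flips sign and its axis turns at constant speed. The loss, the sharpness and the active curvature all have limits, and the limiting sharpness is strictly above $2$ (Theorem 3.1). To our knowledge, this is the first proof that noise-free Adam converges to an attractor with several coupled directions at the edge.

- **Rank stabilizes momentum.** Momentum feeds oscillations of the loss, with a gain inversely proportional to the number of directions at the edge. We locate the critical rank up to a factor of about two. Every $\beta_1<1$ is stable at high enough rank.

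- **Reversal is not period two.** We compute the autocorrelation of the gradient on the orbit (Proposition 4.1). We also prove a dimension-free obstruction to period two on general convex quadratics (Theorem 4.2).

## 2 Setup and stability quantities

**Adam.** With $g_t=\nabla f(x_t)$, uncorrected full-batch Adam is

$$
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t, & v_{t+1}&=\beta_2v_t+(1-\beta_2)\,g_t\odot g_t,\\
x_{t+1}&=x_t-\eta D_t^{-1}m_{t+1}, & D_t&=\operatorname{diag}(\sqrt{v_{t+1}}+\varepsilon).
\end{aligned}\tag{1}
$$

We write $c=(1-\beta_1)/(1+\beta_1)$ and $\nu=1-\beta_2$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

**Sharpness and active curvature.** Following Fong and Yang (2026), for a quadratic with Hessian $H$ we put

$$
P_t=c\eta D_t^{-1/2}HD_t^{-1/2},\qquad
W_{\mathrm{act},t}=c\eta\,\frac{g_t^\top D_t^{-1}HD_t^{-1}g_t}{g_t^\top D_t^{-1}g_t}.\tag{2}
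$$

The sharpness is $\lambda_{\max}(P_t)$. With $D_t$ frozen, the update is unstable when the sharpness exceeds $2$.

**Wide least squares.** Let $A\in\mathbb R^{n\times d}$ have independent columns $a_i\sim N(0,I_n)$, and let $f(x)=|Ax|^2/(2d)$. Up to a translation of $x$, this is linear regression with $n$ samples and $d\ge n$ parameters. Put $r_t=Ax_t/d$, so that $g_t=A^\top r_t$. Adam preserves the forms $m_t=A^\top\mu_t$ and $v_{t,i}=a_i^\top V_ta_i$. Set $\sqrt{v_*}=c\eta\,\mathbb E|a_1|/(2n)$ and remove the alternating sign:

$$
y_t=\frac{(-1)^tr_t}{\sqrt{v_*}},\qquad q_t=\frac{(-1)^{t-1}\mu_t}{c\sqrt{v_*}},\qquad X_t=\frac{V_t}{v_*}-I .
$$

Then (1) becomes

$$
\begin{aligned}
q_{t+1}&=(1+\beta_1)y_t-\beta_1q_t,\\
X_{t+1}&=X_t+\nu\,(y_ty_t^\top-I-X_t),\\
y_{t+1}&=\mathcal P_d(X_{t+1})\,q_{t+1}-y_t,
\end{aligned}
\qquad
\mathcal P_d(X)=\frac{c\eta}{d}\sum_{i=1}^d\frac{a_ia_i^\top}{\sqrt{v_*\,a_i^\top(I+X)a_i}+\varepsilon}.\tag{3}
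$$

The nonzero eigenvalues of $P_t$ are those of $\mathcal P_d(X_{t+1})$, and $W_{\mathrm{act},t}=y_t^\top\mathcal P_d^2y_t/y_t^\top\mathcal P_dy_t$ with the same argument.

The *wide system* is (3) with $\mathcal P_d$ replaced by its limit as $d\to\infty$ and $\varepsilon\to0$:

$$
\mathcal P(X)=\frac{2n}{\mathbb E|a_1|}\;\mathbb E\,\frac{a_1a_1^\top}{\sqrt{a_1^\top(I+X)a_1}}.\tag{4}
$$

In this limit the angles between gradients are the angles between the residuals $r_t$, and the loss per parameter is $|r_t|^2/2$. Since $\mathcal P(0)=2I$, all $n$ directions are at the edge when $X=0$.

## 3 Adam converges to a precessing orbit

An orthogonal matrix $\Theta$ acts on states by $(y,q,X)\mapsto(\Theta y,\Theta q,\Theta X\Theta^\top)$, and the wide system commutes with this action. Let $z_1<\dots<z_n$ be the zeros of the probabilists' Hermite polynomial $\mathit{He}_n$, and put $\sigma=(n-1)/(n+2)$.

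**Theorem 3.1 (Adam in rank $n$).** *Fix $n\ge2$ and $0\le\beta_1<1$. There is $\delta>0$ such that, for all $\eta>0$ and $0<\nu\le\delta$, the wide system has an invariant set $\mathcal M$ with the following properties. The set is a single orbit of the orthogonal group. All constants depend only on $n$ and $\beta_1$.*

1. ***Precession.*** *Each trajectory in $\mathcal M$ is obtained by applying one fixed rotation at every step. The loss is constant along it. The nonzero eigenvalues of $P_t$ and the active curvature are also constant:*
$$
\lambda_j=2+\sqrt{\frac{c\nu}{n+2}}\;z_j+O(\nu),\qquad
W_{\mathrm{act}}=2-\frac{2\beta_1(2-\beta_1)}{1-\beta_1^2}\,\sigma\nu+O(\nu^{3/2}).\tag{5}
$$
*If $\beta_1=0$, then $W_{\mathrm{act}}=2$ exactly.*

2. ***High rank.*** *Suppose that*
$$
n>\max\{4c^{-2}-8,\ 2c^{-2}-2\}.\tag{6}
$$
*Then $\mathcal M$ is exponentially stable. Every trajectory with $q_0=0$ and*
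$$
|X_0|\le\delta,\qquad |y_0|^2\le\delta/\nu,\qquad \bigl|\det[y_0,X_0y_0,\dots,X_0^{n-1}y_0]\bigr|\ge e^{-\delta/\nu}\tag{7}
$$
*converges to $\mathcal M$ geometrically.*

3. ***Low rank.*** *If $n<\min\{4c^{-2}-8,\ 2c^{-2}-2\}$, then $\mathcal M$ is Lyapunov unstable.*

The proof is in Appendix C. We comment on the three parts in turn.

Part 1 separates the two notions of curvature on an orbit that, under (6), attracts an open set of states. The frozen update is unstable at every step of this orbit, in $\lfloor n/2\rfloor$ directions or more. Nothing grows because those directions keep rotating. With momentum the active curvature stays strictly below $2$. For large $n$ it also stays below the rank-one cutoff $2-\frac{\beta_1}{1-\beta_1}\nu+O(\nu^2)$ of Fong and Yang, so that cutoff does not carry over to higher rank.

Part 2 is not only a statement about small perturbations of $\mathcal M$. The orbit lies within $O(\sqrt\nu)$ of the edge, but the initial curvature may be off by a constant. The initial loss may exceed its limit by a factor of order $1/\nu$, as it does during a loss spike, or it may be exponentially small. The determinant in (7) is a nonzero polynomial, so almost every fixed pair $(X_0,y_0)$ with $|X_0|\le\delta$ qualifies once $\beta_2$ is close enough to one.

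For RMSProp ($\beta_1=0$), condition (6) always holds. For $\beta_1=0.9$, parts 2 and 3 give convergence when $n>1436$ and instability when $n<720$.

### 3.1 The mechanism: a Toda chain under gravity

**Reduction to a chain.** Put

$$
h=\sqrt{\nu/c},\qquad Z=\frac X{ch},\qquad \kappa=\frac2{n+2},\qquad \tau=\operatorname{tr}Z .
$$

To first order in $h$, one Adam step advances the flow

$$
\dot Z=yy^\top-I,\qquad \dot y=-\kappa\bigl(Z+\tfrac\tau2I\bigr)y\tag{8}
$$

by time $h$. In the Lanczos basis of $(Z,y)$, the matrix $Z$ is tridiagonal. Call its diagonal $p_1,\dots,p_n$ and its off-diagonal $b_1,\dots,b_{n-1}>0$. Define $\ell_0=|y|^2$, $\ell_j=2\kappa b_j^2$ for $0<j<n$, and $\ell_n=0$. For $j<n$ write $\ell_j=(n-j)e^{2\xi_j}$. Then (8) reads

$$
\dot p_j=\ell_{j-1}-\ell_j-1,\qquad \dot\xi_0=-\kappa\bigl(p_1+\tfrac\tau2\bigr),\qquad \dot\xi_j=\kappa(p_j-p_{j+1})\quad(j\ge1).\tag{9}
$$

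These equations describe $n$ particles of unit weight, stacked above a floor and joined by exponential springs. At rest, spring $j$ carries the $n-j$ particles above it. The matrix $Z$ is then proportional to the Jacobi matrix of the Hermite polynomials, which explains (5).

**Why rank helps.** The chain conserves energy, so its fate is decided at order $h^2$. Forgetting in the second moment supplies friction of strength $c$. The lag of the momentum supplies energy at a rate of order $1/(nc)$. The factor $1/n$ appears because one direction contributes only that share of each $v_{t,i}$. Friction wins when $nc^2$ is large.

### 3.2 Finite width and a general lower spectrum

The conclusions persist for all time at finite width. Define

$$
\varpi=\sup_{|X|\le1/2}|\mathcal P_d(X)-\mathcal P(X)|+|AA^\top/d-I| .
$$

**Corollary 3.2 (Finite width).** *Fix parameters and an initial state as in Theorem 3.1(2). There are $\varpi_0,C>0$, depending on these choices, such that whenever $\varpi\le\varpi_0$, the trajectory of (3) stays within $C\varpi$ of $\mathcal M$ asymptotically. In particular, (5) holds for the actual Adam iterates at all large $t$, up to an additional error $O(\varpi)$. Almost surely, $\varpi\to0$ as $d\to\infty$ and $\varepsilon\to0$.*

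The Hessian also need not be well conditioned. It is enough that its top eigenvalue is repeated and separated from the others.

**Proposition 3.3 (General lower spectrum).** *Let $n\ge4$ satisfy (6). Let the columns of $A$ be Gaussian in $\mathbb R^{n+m}$ with covariance $\operatorname{diag}(I_n,\gamma_1,\dots,\gamma_m)$, where $0<\gamma_j<1-1/n$. For all sufficiently small $\nu$, the copy of $\mathcal M$ supported on the first $n$ coordinates is locally exponentially stable in the wide limit.*

In this case the residual along every lower eigenvector tends to zero, while the oscillation keeps a constant height. Both proofs are in Appendix D.

## 4 Gradient reversal is not period two

**Reversal on the precessing orbit.** The Hermite zeros also give the frequencies at which the gradient turns.

**Proposition 4.1 (Autocorrelation of the gradient).** *On $\mathcal M$, for every $k\ge1$,*

$$
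\cos(g_t,g_{t+k})=\frac{(-1)^k}{n}\sum_{j=1}^n\cos\Bigl(\frac{khz_j}{\sqrt{n+2}}\Bigr)+O(k\nu).\tag{10}
$$

*For fixed $k$,*

$$
(-1)^k\cos(g_t,g_{t+k})=1-\frac{k^2\sigma\nu}{2c}+O(\nu^{3/2}).\tag{11}
$$

*The loss at the midpoint of consecutive iterates is $\sigma\nu/(4c)+O(\nu^{3/2})$ times the loss at an iterate.*

As $n\to\infty$, the numbers $z_j/\sqrt n$ fill a semicircle on $[-2,2]$. The leading-order power spectrum of the gradient is then a semicircle of radius $2h$ centered at frequency $\pi$. The leading-order sharpness becomes $2+2\sqrt{c\nu}$.

**An obstruction on general quadratics.** The departure from period two does not depend on Gaussian symmetry. For $H\succeq0$ with $H\neq0$, define

$$
\operatorname{gap}(H)=\frac{\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq H\}}{\max_{s\in\{\pm1\}^d}s^\top Hs}\ \ge1 .
$$

This is the integrality gap of the Max-Cut relaxation of Goemans and Williamson (1995), applied to $H$. We measure the distance from period two by

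$$
\mathrm{Def}_T=\frac{\sum_{t=1}^T(x_{t+1}-x_{t-1})^\top D_t\,(x_{t+1}-x_{t-1})}{c^2\eta^2\sum_{t=1}^T\operatorname{tr}D_t}.
$$

**Theorem 4.2 (Threshold sharpness excludes period two).** *Let $f(x)=\frac12x^\top Hx$, $\varepsilon=0$, $v_0>0$, $\beta_2>\beta_1^2$ and $\beta_2\ge\frac12$. Suppose that the loss stays bounded, and that $\lambda_{\max}(P_t)\le S$ for all large $t$, where $S\ge2$. Then*

$$
\liminf_{T\to\infty}\mathrm{Def}_T\ \ge\ \frac{1-\beta_2}{72^2}\Bigl(\sqrt{2/S}-\operatorname{gap}(H)^{-1/2}\Bigr)_+^2 .
$$

In particular, every nontrivial two-cycle with positive second moments reaches sharpness $2\operatorname{gap}(H)$. In the Gaussian model the gap stays above a constant greater than one as $d\to\infty$. The trajectories of Corollary 3.2 then show that the order $1-\beta_2$ cannot be improved. The proofs are in Appendix E.

**Comparison with reported measurements.** The following comparison is informal, since Theorem 3.1 covers neither neural networks nor large $n$ at a fixed $\beta_2$. We evaluate the leading terms at $(\beta_1,\beta_2)=(0.9,0.999)$ with $n\to\infty$. The measurements are those of Fong and Yang (2026, Appendices B and C) for uncorrected Adam on their width-200 network.

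| | sharpness | $W_{\mathrm{act}}$ | $\cos(g_t,g_{t+1})$ | $\cos(g_t,g_{t+2})$ |
|---|---|---|---|---|
| Equations (5) and (11) | 2.015 | 1.990 | −0.990 | +0.962 |
| Measured | 2.01 | 1.95–1.97 | −0.987 | +0.947 |

A two-cycle about a slowly moving center would have a lag-two cosine close to $1$. Precession instead predicts that the lag-two cosine is four times as far from $+1$ as the lag-one cosine is from $-1$. At $\beta_1=0.9$ the measured ratios are $4.1$ for this network, $3.8$ for their ResNet and $3.8$ for their ViT. Our model does not explain the sharpness values above $3$ that they report at $\beta_1=0$.

## 5 Conclusion

On wide Gaussian least squares, Adam's feedback leads to a definite state when the rank is high enough for the momentum. In that state the gradient reverses and precesses, the active curvature is at or just below the threshold, and the sharpness is above it. The Toda structure identifies this state and supplies the energy that proves convergence.

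The convergence results require a repeated top eigenvalue, a start in a band around the edge, and $1-\beta_2$ small in terms of the rank. They do not cover the initial passage from $v_0=0$ to that band. Generic spectra and the limit $n\to\infty$ at fixed $\beta_2$ remain open.

## AI disclosure

This paper and its proofs were produced by an AI system. No experiments were run. All measured values are quoted from the cited work.

## Appendix A. Related work

**Edge of stability.** Damian et al. (2023) analyzed gradient descent with one unstable direction through a conservative oscillator, which has the form of (9) at $n=1$. Cohen et al. (2025) treat several directions by heuristic time averaging. They also identify the stationary RMSProp preconditioner with the dual solution of the Max-Cut relaxation, and Theorem 4.2 builds on that connection. Regis and Chewi (2026a,b) give continuous-time models that retain the oscillation. Litman (2026) telescopes the loss to control a mean curvature, a device that we use in Appendix E.

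**Adam at the edge of stability.** Fong and Yang (2026) is the closest work, and our momentum coordinate $u$ below is theirs up to sign and scale. Bock and Weiß (2019) and Kyo (2026) study scalar two-cycles. Loh et al. (2026) prove global trapping for RMSProp on quadratics, construct two-cycles, and prove local attraction of the cycle born at the stability threshold. They find invariant circles and tori numerically. Theorem 3.1 proves attraction to rotating motion, includes momentum, and determines the spectrum and the frequencies. Wide limits such as (4) appear in Yang and Littwin (2023).

**The Toda lattice.** The chain is due to Toda (1967) and its tridiagonal form to Flaschka (1974). The link with the QR algorithm is due to Symes (1982) and Deift et al. (1983). Forced chains are studied by Deift et al. (2020). Spohn (2019) relates a chain with linearly varying pressure to the Hermite ensembles, whose zero-temperature limit is the Hermite Jacobi matrix (Dumitriu and Edelman, 2005). Making an energy strictly decreasing by adding small cross terms is the method of hypocoercivity (Villani, 2009). We prove below all the facts about the chain that we need.

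## Appendix B. Additional preliminaries

Write $\beta=\beta_1$, and let a prime denote the value after one step. In Appendices B and C, the positive constants $c_0$ and $C$ and all implied constants depend only on $(n,\beta)$. They may change from line to line. For any square matrix $X$, put

$$
\mathcal LX=\kappa\bigl(X+\tfrac12(\operatorname{tr}X)I\bigr),\qquad
Q(X)=\frac{3\bigl[8X^2+4(\operatorname{tr}X)X+(2\operatorname{tr}X^2+(\operatorname{tr}X)^2)I\bigr]}{4(n+2)(n+4)} .
$$

**Lemma B.1 (Response function).** *The map $\mathcal P$ extends analytically to all small $n\times n$ matrices. The extension commutes with conjugation by invertible matrices, and*

$$
\mathcal P(X)=2I-\mathcal LX+Q(X)+O(|X|^3).
$$

*On symmetric matrices, $Q(X)\succeq c_0|X|^2I$. There $Q$ is the gradient of a linear combination $T$ of $\operatorname{tr}X^3$, $\operatorname{tr}X\operatorname{tr}X^2$ and $(\operatorname{tr}X)^3$.*

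*Proof.* Insert $x^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tx}\,dt$ in (4), take the Gaussian expectation, and substitute $\chi=2t/(1+2t)$. Since $\mathcal P(0)=2I$, this gives

$$
\mathcal P(X)=2\,\mathbb E\bigl[\det(I+\chi X)^{-1/2}(I+\chi X)^{-1}\bigr],\qquad \chi\sim\mathrm{Beta}\bigl(\tfrac12,\tfrac{n+1}2\bigr).
$$

This formula defines the extension. Expand it using $\mathbb E\chi=1/(n+2)$ and $\mathbb E\chi^2=3/((n+2)(n+4))$. The bracket in $Q$ equals $4X^2+(2X+(\operatorname{tr}X)I)^2+2(\operatorname{tr}X^2)I$. It is the gradient of $\frac83\operatorname{tr}X^3+2\operatorname{tr}X\operatorname{tr}X^2+\frac13(\operatorname{tr}X)^3$. ∎

**Scaled variables.** With $h,Z,\kappa,\tau$ as in Section 3.1, define

$$
M=\mathcal LZ,\quad F=yy^\top-I,\quad u=y-q,\quad \phi=|y|^2-n,\quad \psi=\tfrac{3\kappa}2\phi+\kappa(n-1),
$$

and abbreviate $Q=Q(Z)$. Direct calculation gives $(\mathcal LF)y=\psi y$ and $\operatorname{tr}\mathcal LF=\phi$. With $N=\mathcal P(chZ')-2I$, the wide system is exactly

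$$
Z'=(1-ch^2)Z+hF,\quad q'=y+\beta u,\quad u'=\beta u+Nq',\quad y'=y+2\beta u+Nq'.\tag{12}
$$

We measure sizes by

$$
\omega^2=1+|y|^2,\qquad \rho^2=\omega^2+|Z|^2,\qquad s=h\rho .
$$

Our estimates require only that $s$ be small. They therefore allow $\rho$ to be of order $1/h$, as (7) does.

**Lanczos coordinates.** Put

$$
\Delta=\det[y,Zy,\dots,Z^{n-1}y],\qquad K=[\,y,\ (Z/\rho)y,\ \dots,\ (Z/\rho)^{n-1}y\,].
$$

If $\Delta\ne0$, Gram–Schmidt applied to $K$ gives the Lanczos basis. In it $y=b_0\mathbf e_1$ with $b_0=|y|$, and $|\Delta|=\prod_{j=0}^{n-1}b_j^{\,n-j}$. The vector $\zeta=(p,\xi)\in\mathbb R^{2n}$ determines $(Z,y)$ up to an orthogonal transformation.

The energy of the chain is $\frac12\langle Z,M\rangle+\frac12|y|^2-\log|\Delta|$. After subtracting a constant, it equals

$$
\mathcal H=\frac\kappa2|p|^2+\frac\kappa4\tau^2+\sum_{j=0}^{n-1}(n-j)\Bigl(\frac{e^{2\xi_j}-1}2-\xi_j\Bigr).\tag{13}
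$$

Thus $\mathcal H\ge0$, its sublevel sets are compact, and its only zero is a nondegenerate minimum at $\zeta=0$. Also $\rho^2\le C(1+\mathcal H)$.

## Appendix C. Proof of Theorem 3.1

**Roadmap.** We first remove the momentum, with an error that remains controlled when $\Delta$ is exponentially small. We then correct $\mathcal H$ to a strict Lyapunov functional. This functional brings the trajectory close to $\zeta=0$, where a local argument gives exact convergence.

### C.1 Removing the momentum

Put $\alpha=(1-c^2)/(2c)=2\beta/(1-\beta^2)$ and

$$
B=\alpha\psi I-\frac{M^2}{2c}+cQ,\qquad
E=\frac1{1-\beta}\Bigl[\frac{\beta\psi}{1+\beta}I-\frac{1+\beta^2}{(1+\beta)^2}M^2+c^2Q\Bigr].
$$

The variable $u$ will track $u^\circ$, and $w$ measures the deviation in the basis $K$:

$$
u^\circ=\Bigl(-\frac{hM}{1+\beta}+h^2E\Bigr)y,\qquad w=K^{-1}(u-u^\circ).
$$

**Lemma C.1 (Multiplicative form of a step).** *There is $\delta_1>0$ such that the following holds whenever $\Delta\ne0$ and $s+|w|\le\delta_1$. We have $\Delta'\ne0$ and*

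$$
s'/s=1+O(s+|w|),\qquad w'=\beta w+O(s^3+s|w|+|w|^2).\tag{14}
$$

*Moreover, $y'=e^\Lambda y$ for a symmetric matrix $\Lambda$ that commutes with $Z'$ and satisfies*

$$
\Lambda=-hM'+h^2B+O(s^3+|w|).\tag{15}
$$

*Proof.* We compute in the basis $K$, and write $\widehat Y=K^{-1}YK$ for a matrix $Y$. The matrix $\widehat Z/\rho$ is a companion matrix with eigenvalues in $[-1,1]$, so $\widehat Z=O(\rho)$. Since $K^{-1}y=\mathbf e_1$ and $|K|=O(|y|)$, we have $\widehat F=O(\omega^2)$. Hence $\widehat{Z'}-\widehat Z=O(s\rho)$. None of these bounds involves $|K^{-1}|$. Lemma B.1 now gives

$$
\widehat N=-ch\widehat M-ch^2\mathcal L\widehat F+c^2h^2\widehat Q+O(s^3).
$$

Let $O_K(\epsilon)$ denote a vector whose coordinates in the basis $K$ are $O(\epsilon)$. Substituting $u=u^\circ+Kw$ in (12) yields

$$
\begin{aligned}
Nq'&=\Bigl[-chM+h^2\Bigl(-c\psi I+\frac{c\beta}{1+\beta}M^2+c^2Q\Bigr)\Bigr]y+O_K(s^3+s|w|),\\
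y'&=\Bigl[I-hM+h^2\Bigl((\alpha-1)\psi I-\frac{\beta}{1-\beta}M^2+cQ\Bigr)\Bigr]y+O_K(s^3+|w|),\\
u'&=\Bigl[-\frac{hM}{1+\beta}+h^2\Bigl(E-\frac{\psi I-M^2}{1+\beta}\Bigr)\Bigr]y+\beta Kw+O_K(s^3+s|w|).
\end{aligned}\tag{16}
$$

The second line gives $K^{-1}y'=\mathbf e_1+O(s+|w|)$. Therefore $\rho'/\rho=1+O(s+|w|)$ and, column by column, $K^{-1}K'=I+O(s+|w|)$. It also gives

$$
hM'y'=\bigl[hM+h^2(\psi I-M^2)\bigr]y+O_K(s^3+s|w|).
$$

Thus the first term in the third line of (16) is $(u^\circ)'+O_K(s^3+s|w|)$. This proves (14).

Let $\widetilde B$ be $B$ with $Z'$ in place of $Z$. Since $\frac12-\frac1{2c}=-\frac\beta{1-\beta}$, the second line of (16) says that

$$
y'=\exp(-hM'+h^2\widetilde B)\,y+O_K(s^3+|w|).
$$

In the basis $K$, the vectors $(Z'/\rho)^ky$ for $0\le k<n$ form a matrix $I+O(s)$. The remainder is therefore $\sum_{k<n}\epsilon_k(Z'/\rho)^ky$ with $\epsilon_k=O(s^3+|w|)$. Take $\Lambda$ to be the logarithm of $\exp(-hM'+h^2\widetilde B)+\sum_k\epsilon_k(Z'/\rho)^k$. This matrix is symmetric, is close to $I$, and commutes with $Z'$. ∎

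**Lemma C.2 (QR step).** *Under the hypotheses of Lemma C.1, with dots as in (9),*

$$
\xi'=\xi+h\dot\xi+O(s^2+|w|),\qquad p'=p+h\dot p+O\bigl(\rho(s^2+|w|)\bigr).
$$

*Proof.* Work in the Lanczos basis of $(Z,y)$. There $F$ is diagonal, so $Z'$ is tridiagonal with off-diagonal entries $(1-ch^2)b_j$. Factor $e^\Lambda=\Theta R$, with $\Theta$ orthogonal and $R$ upper triangular with positive diagonal. Since $\Lambda$ commutes with $Z'$,

$$
\Theta^\top y'=b_0R_{11}\mathbf e_1,\qquad \Theta^\top Z'\Theta=RZ'R^{-1}.
$$

The last matrix is symmetric and upper Hessenberg, hence tridiagonal. Its off-diagonal entries are $(1-ch^2)b_jR_{j+1,j+1}/R_{jj}>0$. Thus $\Theta$ is the new Lanczos basis.

Let $M_>$ be the strictly upper triangular part of $M$. From $\Lambda=-hM+O(s^2+|w|)$ we obtain

$$
R=I-h(\operatorname{diag}M+2M_>)+O(s^2+|w|),\qquad \Theta=I+h(M_>-M_>^\top)+O(s^2+|w|).\tag{17}
$$

The diagonal of $R$ gives the formula for $\xi'$. The formula for $p'$ is the diagonal of $RZ'R^{-1}=Z+hF+[R-I,Z]+O(\rho(s^2+|w|))$. ∎

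Taking $w=0$ and $h\to0$ shows that (9) is (8) in Lanczos coordinates. From now on a dot denotes differentiation along this flow.

### C.2 The Lyapunov functional

Let $\mathcal U$ be the linear span of the functions

$$
\operatorname{tr}Z^3,\quad \tau|Z|^2,\quad \tau^3,\quad y^\top Zy,\quad \tau|y|^2,\quad p_k,\quad p_k\tanh\xi_j .
$$

**Lemma C.3 (Energy balance).** *Fix $U\in\mathcal U$ and put $L=\mathcal H+hU$. Then $|hU|=O(s(1+\mathcal H))$. Under the hypotheses of Lemma C.1,*

$$
L'-L=h^2(\mathcal R+\dot U)+O\bigl(\omega^2(s^3+|w|)\bigr),\tag{18}
$$

*where the constants may depend on $U$, and*

$$
\mathcal R=\langle F,B\rangle+y^\top M^2y-\tfrac12\langle F,\mathcal LF\rangle-c\Bigl(\langle Z,M\rangle-\binom n2\Bigr).
$$

*Proof.* The first claim follows from $|U|=O(\rho^3)$. By Lemma C.1 and the form of $Z'$, we have exactly $\Delta'=e^{\operatorname{tr}\Lambda}(1-ch^2)^{\binom n2}\Delta$. Up to the error in (18), the three parts of $\mathcal H$ change by

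$$
\begin{aligned}
\tfrac12\langle Z',M'\rangle-\tfrac12\langle Z,M\rangle&=h\langle F,M'\rangle-ch^2\langle Z,M\rangle-\tfrac12h^2\langle F,\mathcal LF\rangle,\\
\tfrac12|y'|^2-\tfrac12|y|^2&=-h\,y^\top M'y+h^2y^\top(B+M^2)y,\\
-\log|\Delta'/\Delta|&=h\operatorname{tr}M'-h^2\operatorname{tr}B+ch^2\tbinom n2 .
\end{aligned}
$$

The terms of order $h$ cancel, and the others sum to $h^2\mathcal R$.

It remains to check that each generator of $\mathcal U$ satisfies

$$
U'-U=h\dot U+O\bigl(\omega^2\rho(s^2+|w|)\bigr).
$$

For the first five generators, use Taylor's formula with $Z'-Z=hF+O(h^2\rho)=O(h\omega^2)$ and $y'-y=-hMy+O(|y|(s^2+|w|))$. For the last two, use Lemma C.2 together with $\dot p=O(\rho^2)$, $\dot\xi=O(\rho)$ and the boundedness of $\tanh$ and its derivatives. ∎

**Lemma C.4 (Strict dissipation).** *Under (6) there is $U\in\mathcal U$ such that $\mathcal D=-(\mathcal R+\dot U)$ vanishes at $\zeta=0$ and*

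$$
\mathcal D\ge c_0\min\{1,|\zeta|^2\}\,\omega^2\rho^2 .\tag{19}
$$

*Under the hypothesis of Theorem 3.1(3), the same holds with $\mathcal D=\mathcal R+\dot U$.*

*Proof.* For two functions of $\zeta$, write $\simeq$ when their difference is $\dot U$ for some $U\in\mathcal U$.

*Step 1: identities.* The sum $S_j=p_{j+1}+\dots+p_n$ has $\dot S_j=\ell_j-(n-j)$. Hence

$$
\phi\simeq0,\qquad \kappa|Z|^2-\tbinom n2\simeq\kappa|p|^2,\qquad \psi\phi\simeq\tfrac{3\kappa}2\phi^2 .
$$

Differentiating $y^\top My$ and using $\langle F,\mathcal LF\rangle=\psi|y|^2-\phi$ gives

$$
2y^\top M^2y\simeq\psi|y|^2\simeq\langle F,\mathcal LF\rangle\simeq\tfrac{3\kappa}2\phi^2+2\kappa\tbinom n2 .
$$

Both $Q$ and $\tau^2I-4Z^2$ are gradients of cubic functions in $\mathcal U$. Since $\dot Z=F$, their inner products with $F$ are $\simeq0$. Consequently, the derivative of $y^\top(\tau I-2Z)y$ is

$$
-\kappa\,y^\top(\tau^2I-4Z^2)y-|y|^2(|y|^2+n-2)\ \simeq\ -\kappa n\tau^2+4\kappa|Z|^2-\phi^2-4\tbinom n2 .
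$$

This proves

$$
\kappa|p|^2\simeq\kappa|Z|^2-\tbinom n2\simeq\tfrac14\phi^2+\tfrac{\kappa n}4\tau^2 .\tag{20}
$$

*Step 2: the net rate.* We have $\langle Z,M\rangle=\kappa|Z|^2+\frac\kappa2\tau^2$ and $|M|^2=\kappa^2(|Z|^2+\frac{n+4}4\tau^2)$. Step 1 therefore gives

$$
\langle Z,M\rangle-\tbinom n2\simeq\tfrac14\phi^2+\tfrac12\tau^2,\qquad
\langle F,M^2\rangle=y^\top M^2y-|M|^2\simeq\tfrac\kappa2\phi^2-\kappa\tau^2 .
$$

Substituting in $\mathcal R$,

$$
-\mathcal R\simeq\frac{(n+8)c^2-4}{4c(n+2)}\,\phi^2+\frac{(n+2)c^2-2}{2c(n+2)}\,\tau^2 .\tag{21}
$$

Both coefficients are positive under (6). Both are negative in the low-rank case, where we change the overall sign.

*Step 3: coercivity.* To this positive form we add three expressions that are $\simeq0$, with successively smaller positive coefficients.

First add a multiple of $4\kappa|p|^2-\phi^2-\kappa n\tau^2$, which is $\simeq0$ by (20). The result is at least $c_0(\phi^2+|p|^2)$.

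Next add a multiple of the derivative of $\sum_jS_j\tanh\xi_j$. This derivative equals

$$
\sum_{j=0}^{n-1}(n-j)(e^{2\xi_j}-1)\tanh\xi_j+O(|p|^2).
$$

The result is at least $c_0(\phi^2+\min\{1,|\zeta|^2\}\rho^2)$.

Finally, take $T=T(Z)$ from Lemma B.1. It vanishes when $p=0$, so its linear part $T_1$ at $\zeta=0$ depends only on $p$. Thus $T-T_1\in\mathcal U$. Its derivative along the flow is $O(|\zeta|^2)$ for $|\zeta|\le1$. Everywhere, that derivative equals

$$
y^\top Qy-\operatorname{tr}Q-T_1(\dot p)\ \ge\ c_0|y|^2|Z|^2-C\rho^2 .
$$

Adding a small multiple gives (19), because $\omega^2\rho^2\le C(\rho^2+\phi^2+|y|^2|Z|^2)$. Every expression that we added vanishes at $\zeta=0$. ∎

**Remark C.5.** At $n=1$, identity (20) reads $\phi^2\simeq2\tau^2$, and (21) changes sign at $\beta_1=3-2\sqrt2\approx0.1716$. This agrees with the scalar stability boundary computed numerically by Kyo (2026).

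### C.3 Reaching a neighborhood of the rest state

Assume (6) and (7), and take $L$ from Lemma C.4. Put $\theta=(1+\beta)/2$. We fix a small $\delta_1$ first and then choose $\delta$ much smaller.

**The first steps.** By (7), $s_0^2=O(\delta)$. Since $ch<1$, we also have $|\Delta_0|\ge e^{-\delta/\nu}$. Fix $t_0\ge1$ with $\beta^{t_0}\le\delta_1/4$. We have $u_0=y_0$. Computing in the fixed basis $K_0$, as in Lemma C.1, gives by induction for $t\le t_0$

$$
K_0^{-1}(Z_t-Z_0)K_0=O(s_0\rho_0),\quad K_0^{-1}u_t=\beta^t\mathbf e_1+O(s_0),\quad K_0^{-1}y_t=k_t\mathbf e_1+O(s_0).
$$

Here $k_t=1+2\beta(1-\beta^t)/(1-\beta)\in[1,1/c]$. It follows that $\rho_{t_0}\asymp\rho_0$ and

$$
K_0^{-1}K_{t_0}=k_{t_0}\operatorname{diag}\bigl((\rho_0/\rho_{t_0})^j\bigr)_{j=0}^{n-1}+O(s_0).
$$

In particular $|\Delta_{t_0}|\asymp|\Delta_0|$. For small $\delta$ we obtain

$$
|w_{t_0}|\le\delta_1/2,\qquad h^2(1+\mathcal H_{t_0})=O(\delta).\tag{22}
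$$

**The estimates remain valid.** Suppose that $s+|w|\le\delta_1$ from time $t_0$ through time $t$. For small $\delta_1$, equation (14) gives $|w'|\le\theta|w|+Cs^3$ and $s^3\le\theta^{-1/2}s'^3$ at these times. By induction,

$$
|w_j|\le\theta^{j-t_0}|w_{t_0}|+Cs_j^3\qquad(t_0\le j\le t+1).\tag{23}
$$

Through time $t+1$, the quantities $1+L$ and $1+\mathcal H$ agree up to a factor of two.

Now insert (19) and (23) in (18). If $|\zeta|\ge1$, the dissipation $c_0\omega^2s^2$ absorbs the error $C\omega^2s^3$. If $|\zeta|\le1$, that error is $O(h^3)$. Hence, for $t_0\le j\le t$,

$$
L_{j+1}-L_j\le-c_0h^2\min\{1,|\zeta_j|^2\}+Ch^3+C\theta^{j-t_0}(1+L_j).\tag{24}
$$

For small $h$ this implies $1+L_{j+1}\le\max\{C,\ (1+C\theta^{j-t_0})(1+L_j)\}$. The product of the factors converges, so $1+L_{t+1}\le C(1+\mathcal H_{t_0})$. By (22), $s_{t+1}^2=O(\delta)$. Together with (23), this gives $s_{t+1}+|w_{t+1}|\le\delta_1$. The estimates therefore hold for all $t\ge t_0$.

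**Descent.** The sequence $L_t$ is bounded, so the last term of (24) is eventually at most $h^3$. From then on, $L$ falls by at least $h^3$ whenever $|\zeta|^2\ge Ch$. When $|\zeta|^2\le Ch$, we have $L'=O(h)$. Thus eventually $L=O(h)$, and then $\mathcal H=O(h)$. For all large $t$,

$$
|\zeta_t|=O(\sqrt h),\qquad |w_t|=O(h^3).\tag{25}
$$

### C.4 The invariant orbit and its stability

By orthogonal symmetry, (12) induces a map $(\zeta,w)\mapsto(\zeta',w')$. It is smooth in $(\zeta,w,h)$ near the origin, including at $h=0$. We use repeatedly that a smooth function of $(\zeta,h)$ that is $O(h^k)$ is also $O(h^k)$ in the $C^2$ norm in $\zeta$.

**Existence.** At $h=0$ and $w=0$, equation (14) gives $w'=0$ and $\partial_ww'=\beta I$. The implicit function theorem solves $w'=w$ by a smooth function of $(\zeta,h)$, which is $O(h^3)$ by (14). With this choice of $w$, Lemma C.2 shows that $(\zeta'-\zeta)/h$ extends smoothly to $h=0$, where it equals the vector field (9).

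That field vanishes at the origin, and its linearization there is invertible. Indeed, the equations for $\dot p$ determine $\xi_{n-1},\dots,\xi_0$ in turn, and the equations for $\dot\xi$ determine $p$. A second use of the implicit function theorem gives a fixed point, smooth in $h$, with

$$
\zeta_h=O(h),\qquad w_h=O(h^3).
$$

Let $\mathcal M$ be the set of states with these coordinates. Its construction needs no condition on the rank.

**Convergence.** Assume (6). Let $\Phi(\zeta)$ be the value of $\zeta'$ at $w=w_h$. By (18),

$$
L\circ\Phi-L=-h^2\mathcal D+O(h^3)\quad\text{in }C^2 .\tag{26}
$$

By (19), $\mathcal D$ has a nondegenerate minimum at the origin. Differentiating (26) at $\zeta_h$ gives $(D\Phi-I)^\top\nabla L(\zeta_h)=O(h^3)$. Since $(D\Phi-I)/h$ has a bounded inverse, $\nabla L(\zeta_h)=O(h^2)$.

Put $\hat\zeta=\zeta-\zeta_h$, $\hat w=w-w_h$ and

$$
\widetilde L=L-L(\zeta_h)-\langle\nabla L(\zeta_h),\hat\zeta\rangle .
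$$

Since $\Phi-\mathrm{id}=O(h)$ in $C^2$, equation (26) also holds for $\widetilde L$. Its left side now vanishes at $\zeta_h$ together with its gradient. On a ball whose radius does not depend on $h$, we therefore have

$$
\widetilde L\asymp|\hat\zeta|^2,\qquad \widetilde L\circ\Phi-\widetilde L\le-c_0h^2|\hat\zeta|^2 .
$$

For small $w$ and $h$, smoothness gives $\zeta'=\Phi(\zeta)+O(|\hat w|)$ and $\|\partial_ww'\|_{\rm op}\le\theta$. At $w=w_h$, the function $w'$ is $O(h^3)$ in $C^1$. Hence $|\hat w'|\le\theta|\hat w|+Ch^3|\hat\zeta|$. The functional $\mathcal V=\widetilde L+h^{-3}|\hat w|^2$ thus satisfies

$$
\mathcal V'-\mathcal V\le-(c_0h^2-Ch^3)|\hat\zeta|^2+C|\hat w|(|\hat\zeta|+|\hat w|)-(1-\theta)h^{-3}|\hat w|^2 .
$$

For small $h$ the negative terms absorb the middle one. Hence

$$
\mathcal V'\le(1-c_0h^2)\,\mathcal V\tag{27}
$$

on the local sublevel set $\{\mathcal V\le\delta_2\}$, for some $\delta_2>0$ independent of $h$. By (25), the trajectories of part 2 enter this set. This proves part 2.

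**Instability.** In the low-rank case, the sign of $\mathcal D$ in (26) is reversed. The same estimates show that $\mathcal V_-=\widetilde L-h^{-3}|\hat w|^2$ satisfies $\mathcal V_-'-\mathcal V_-\ge c_0h^2|\mathcal V_-|$ near the fixed point. Start with $\hat w=0$ and an arbitrarily small $\hat\zeta\ne0$. Then $\mathcal V_-$ is positive and grows geometrically until the trajectory leaves that neighborhood. This proves part 3.

### C.5 The curvature on the orbit

On $\mathcal M$, one step acts as the rotation $\Theta$ of Lemma C.2. By symmetry, $t$ steps act as $\Theta^t$. In particular $|y_t|$ and the spectrum of $\mathcal P(X_t)$ are constant.

Let $J$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{n-1},\dots,\sqrt1$. The recurrence $\mathit{He}_{k+1}(z)=z\mathit{He}_k(z)-k\mathit{He}_{k-1}(z)$ shows that $\det(zI-J)=\mathit{He}_n(z)$. Since $\zeta_h=O(h)$, in the Lanczos basis we have

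$$
M=\frac J{\sqrt{n+2}}+O(h),\qquad \psi=2\sigma+O(h).\tag{28}
$$

Now $\mathcal P(X')=2I-chM+O(h^2)$, $ch=\sqrt{c\nu}$, and the Hermite zeros are symmetric about the origin. This gives the eigenvalues in (5).

Write $\langle Y\rangle=y^\top Yy/|y|^2$. By (28), $\langle M^2\rangle=\sigma+O(h)$. The identity $|y'|=|y|$ says that $\langle e^{2\Lambda}\rangle=1$, so $\langle\Lambda\rangle=-h^2\sigma+O(h^3)$. By (15) and Lemma B.1,

$$
N=c\Lambda-h^2\bigl(c\alpha\psi I-\tfrac12M^2\bigr)+O(h^3).
$$

Therefore $\langle N\rangle=-h^2\sigma(\frac12+c-c^2)+O(h^3)$ and $\langle N^2\rangle=c^2h^2\sigma+O(h^3)$. It follows that

$$
W_{\mathrm{act}}=2+\frac{2\langle N\rangle+\langle N^2\rangle}{2+\langle N\rangle}=2-\frac{(1-c)(1+3c)}{2c}\,\sigma\nu+O(\nu^{3/2}),
$$

which is (5). If $\beta=0$, then $y'=(I+N)y$, and $|y'|=|y|$ gives $2\langle N\rangle+\langle N^2\rangle=0$ exactly. This completes the proof of Theorem 3.1. ∎

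## Appendix D. Proofs from Section 3.2

**Proof of Corollary 3.2.** For small $\delta$, the wide trajectory stays in $|X|<\frac14$. It enters $\{\mathcal V<\delta_2/2\}$ after finitely many steps. By continuity, so does the finite-width trajectory when $\varpi$ is small.

At fixed $h$, the function $\sqrt{\mathcal V}$ is Lipschitz in the state and comparable to the distance from $\mathcal M$. One finite-width step differs from a wide step by $O(\varpi)$. By (27),

$$
\sqrt{\mathcal V'}\le\sqrt{1-c_0h^2}\,\sqrt{\mathcal V}+C\varpi .
$$

For small $\varpi$ the trajectory remains in the sublevel set, and $\limsup_t\sqrt{\mathcal V_t}=O(\varpi)$.

At $\varepsilon=0$, the summands of $\mathcal P_d$ are continuous in $X$ and dominated by a multiple of $|a_i|$. The uniform law of large numbers gives $\varpi\to0$. A positive $\varepsilon$ changes $\mathcal P_d$ by at most $2c\eta\varepsilon/v_*$ on $|X|\le\frac12$. ∎

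**Proof of Proposition 3.3.** Let $\Sigma$ be the covariance. Multiply $y$ and $q$ by $\Sigma^{1/2}$, and put $Y=\Sigma^{1/2}V\Sigma^{1/2}/v_*$, with $v_*$ as in dimension $n$. The equation for $q$ is unchanged. The others become

$$
Y'=\beta_2Y+\nu yy^\top,\qquad y'=\Sigma\,\Pi(Y')q'-y,\qquad \Pi(Y)=\frac{c\eta}{\sqrt{v_*}}\,\mathbb E\frac{aa^\top}{\sqrt{a^\top Ya}},
$$

where $a=(a_\parallel,a_\perp)\sim N(0,I_{n+m})$.

Suppose that $Y\succeq0$ and that its upper $n\times n$ block satisfies $Y_{11}\succeq I/2$. Then $a^\top Ya\ge\frac12|a_\parallel+Y_{11}^{-1}Y_{12}a_\perp|^2$. Since $n\ge4$, the variables $|a|^4(a^\top Ya)^{-3/2}$ are uniformly integrable for bounded $Y$. Thus $\Pi$ is $C^1$ on this convex set. It suffices to show that the linearization at $\mathcal M$, written in the Lanczos frame, has spectral radius below one.

By the symmetry $a_\perp\mapsto-a_\perp$, the linearization is block triangular. The block for $Y_{22}$ is multiplication by $\beta_2$. The block for $(\zeta,w)$ is stable by (27).

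There is one further block for each $\gamma=\gamma_j$. It acts on the corresponding scalars $y_\perp,q_\perp$ and the corresponding column $\mathsf b\in\mathbb R^n$ of $Y_{12}$:

$$
q_\perp'=(1+\beta)y_\perp-\beta q_\perp,\qquad \mathsf b'=\beta_2\mathsf b+\nu y_\perp y,\qquad y_\perp'=\gamma\,(\pi_\perp q_\perp'-\mathsf b'^\top\Gamma q')-y_\perp .
$$

Here $y,q'\in\mathbb R^n$ are taken on $\mathcal M$. Differentiating $\Pi$ and using $\mathbb E|a_\parallel|^{-1}=\mathbb E|a_\parallel|/(n-1)$ gives

$$
\pi_\perp=\frac{2n}{n-1}+O(h),\qquad \Gamma=\frac2{n-1}I+O(h).
$$

At $h=0$, the matrix acting on $(y_\perp,q_\perp)$ has determinant $\beta$ and trace $(1+\beta)(\gamma\pi_\perp-1)$. Since $0<\gamma\pi_\perp<2$, it is a strict contraction in some norm $\|\cdot\|$. For constant $\mathsf b$ and $y$, the equilibrium of these two variables is $y_\perp=q_\perp=-\chi\,\mathsf b^\top y$, where $\chi=\gamma/(n-1-n\gamma)>0$.

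Let $\mathsf d\in\mathbb R^2$ be the deviation from this equilibrium. On $\mathcal M$, both $y'$ and $q'$ are $y+O(h)$. For some $\theta_1<1$ and all small $h$, it follows that

$$
\|\mathsf d'\|\le\theta_1\|\mathsf d\|+Ch|\mathsf b|,\qquad \mathsf b'=(\beta_2I-\nu\chi yy^\top)\mathsf b+O(\nu\|\mathsf d\|).
$$

The second identity gives $|\mathsf b'|\le(1-\nu)|\mathsf b|+C\nu\|\mathsf d\|$. Since $\nu=ch^2$, the norm $|\mathsf b|+h^{3/2}\|\mathsf d\|$ contracts strictly. ∎

## Appendix E. Proofs from Section 4

### E.1 Proof of Proposition 4.1

On $\mathcal M$ we have $(-1)^k\cos(g_t,g_{t+k})=\mathbf e_1^\top\Theta^k\mathbf e_1$. By (17) and (28), $\Theta=e^{h\Omega}+O(h^2)$, where $\Omega=(J_>-J_>^\top)/\sqrt{n+2}$. Both matrices are orthogonal, so $\Theta^k=e^{kh\Omega}+O(kh^2)$.

Conjugation by $\operatorname{diag}(\mathrm i^j)$ takes $\Omega$ to $\mathrm iJ/\sqrt{n+2}$. By Cramer's rule and $\mathit{He}_n'=n\mathit{He}_{n-1}$,

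$$
\mathbf e_1^\top(zI-J)^{-1}\mathbf e_1=\frac{\mathit{He}_{n-1}(z)}{\mathit{He}_n(z)}=\frac1n\sum_j\frac1{z-z_j}.
$$

The spectral measure of $J$ at $\mathbf e_1$ is therefore uniform on the zeros. This gives (10).

For (11), use $1-\mathbf e_1^\top\Theta^k\mathbf e_1=\frac12|\Theta^k\mathbf e_1-\mathbf e_1|^2$ and $|\Omega\mathbf e_1|^2=\sigma$. Since $|r_{t+1}|=|r_t|$, the ratio of the two losses is $(1+\cos(g_t,g_{t+1}))/2$. ∎

### E.2 Proof of Theorem 4.2

The notation of this subsection is local to it. For each time $t$ and coordinate $i$, put

$$
k=\frac{D_{t-1,ii}}{D_{t,ii}},\qquad u=\frac{g_{t,i}}{D_{t,ii}},\qquad a=\frac{x_{t,i}-x_{t+1,i}}{c\eta},\qquad b=\frac{x_{t,i}-x_{t-1,i}}{c\eta},\qquad e=a-b .
$$

The two moment recursions give

$$
a+\beta kb=(1+\beta)u,\qquad \beta_2k^2+\nu u^2=1 .\tag{29}
$$

Thus $|u|\le\nu^{-1/2}$ and $\beta k\le\beta/\sqrt{\beta_2}<1$, so $a$ and $b$ are bounded in time. The matrices $D_t$ are bounded because the loss is bounded. For large $t$ we have $c\eta H\preceq SD_t$, and hence

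$$
S\operatorname{tr}D_t\ge c\eta\,\operatorname{gap}(H)\max_{s\in\{\pm1\}^d}s^\top Hs>0 .\tag{30}
$$

Let $\mathbb E$ denote the average over $1\le t\le T$ and all $i$, with weights $D_{t,ii}$. Let $\|\cdot\|$ be the associated $L^2$ norm, so that $\mathrm{Def}_T=\mathbb Ee^2$. Define the seminorm $\|a\|_H^2=c\eta\sum_ta_t^\top Ha_t/\sum_t\operatorname{tr}D_t$.

By (30), bounded boundary terms contribute $o(1)$ as $T\to\infty$, and we omit them. Telescoping $\operatorname{tr}D_t$, $a_t^\top D_ta_t$, $x_t^\top Hx_{t+1}$ and $f(x_t)$ gives, respectively,

$$
\mathbb Ek=1,\qquad \mathbb E\,kb^2=\mathbb Ea^2,\qquad \mathbb E\,ue=0,\qquad \|a\|_H^2=2\,\mathbb E\,ua .\tag{31}
$$

*Step 1: a small defect forces steps close to sign vectors.* By (29),

$$
(1-\beta k)e^2-(1-k)(b^2+\beta a^2-1-\beta)=(1+\beta)\,(2ue+kb^2-a^2+1-k).
$$

The right side has mean zero by (31). Therefore

$$
\mathbb Ee^2\ge\mathbb E\,(1-k)(b^2+\beta a^2-1-\beta).\tag{32}
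$$

Put $\lambda=(1+\beta)/(1+\beta k)\le2$ and $z=\lambda u$. Then $a=z+\frac{\beta k}{1+\beta k}e$ and $b=z-\frac1{1+\beta k}e$, so

$$
\bigl|b^2+\beta a^2-(1+\beta)z^2\bigr|\le2|z||e|+e^2 .
$$

By (29), $1-k=\nu(u^2-1)/(\beta_2(1+k))$. Hence $1-k$, $u^2-1$, $\lambda-1$ and $z^2-1$ never have opposite signs. Using $\beta_2\ge\frac12$ and $|\lambda-1|\le|1-k|\le1$, we obtain

$$
\tfrac\nu2|u^2-1|\le|1-k|\le2\nu|u^2-1|,\qquad |u^2-1|\le|z^2-1|\le7|u^2-1| .
$$

Since $\nu z^2\le4$, Young's inequality gives $2|1-k||z||e|\le\frac12|1-k||z^2-1|+16e^2$. The integrand on the right of (32) is thus at least $\frac\nu{28}(z^2-1)^2-17e^2$. It follows that

$$
\mathbb E(z^2-1)^2\le504\,\mathbb Ee^2/\nu .
$$

Let $s=\pm1$ be the sign of $u$, and put $\epsilon=24\sqrt{\mathrm{Def}_T/\nu}$. We have $|u-s|\le|z^2-1|$ and $|a-s|\le|z^2-1|+|e|$. Hence $\|u-s\|\le\epsilon$ and $\|a-s\|\le\epsilon$.

*Step 2: sign vectors see too little curvature.* We show that $\sqrt{2/S}-\operatorname{gap}(H)^{-1/2}\le3\epsilon$, which is the theorem. We may assume $\epsilon\le\frac12$. Then

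$$
\mathbb E\,ua=\|\tfrac{u+a}2\|^2-\|\tfrac{u-a}2\|^2\ge(1-\epsilon)^2-\epsilon^2=1-2\epsilon .
$$

By (30), $\|s\|_H^2\le S/\operatorname{gap}(H)$. The sharpness bound also gives $\|a-s\|_H^2\le S\epsilon^2$. With the last identity of (31),

$$
\sqrt2\,(1-2\epsilon)\le\|a\|_H\le\sqrt S\,\bigl(\operatorname{gap}(H)^{-1/2}+\epsilon\bigr).
$$

Since $S\ge2$, the claim follows. ∎

**The Gaussian model attains this order.** We return to the notation of Section 2, with $H=A^\top A/d$. The uniform law of large numbers gives

$$
\max_{s\in\{\pm1\}^d}s^\top Hs=\frac1d\max_{|r|=1}\Bigl(\sum_i|a_i^\top r|\Bigr)^2\sim\frac{2d}\pi .
$$

Testing $D\succeq H$ against the Gram matrix of the vectors $a_i/|a_i|$ gives $\operatorname{tr}D\ge(\sum_i|a_i|)^2/(nd)$. Hence, almost surely,

$$
\liminf_{d\to\infty}\operatorname{gap}(H)\ge\frac{\pi(\mathbb E|a_1|)^2}{2n}>1\qquad(n\ge2).
$$

Now take a trajectory from Corollary 3.2 with $\varepsilon=0$ and $d$ large. Its sharpness is eventually $2+O(\sqrt\nu)$. Up to the alternating sign, its normalized step in coordinate $i$ is $a_i^\top q_{t+1}/\sqrt{a_i^\top(I+X_{t+1})a_i}$. This quantity eventually changes by $O(h)$ per step, uniformly in $i$. Thus $\limsup_T\mathrm{Def}_T=O(\nu)$, which matches Theorem 4.2.
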